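# Submodular Maximization under $k$ Matroids and $m$ Knapsacks: Ratio $k/4$ with a Vanishing Cost per Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative, not necessarily monotone, submodular function under $k$ matroid constraints and $m$ knapsack constraints, where $k$ and $m$ are part of the input. The SPROUT algorithm of Gu, Bian and Qian achieves the ratio $(1+\epsilon)(k+m)+O(\sqrt m)$. We propose a randomized algorithm, PLANT, with ratio $(1/4+\epsilon)\max\{k,\epsilon m\}+O_\epsilon(1)$. Its running time is a polynomial whose degree depends only on $\epsilon$. The constant $1/4$ is optimal. If all costs are small, the term $\epsilon m$ improves to $m^\epsilon$.

## 1 Introduction

Selection problems with diminishing returns, such as summarization and recommendation, often combine structural restrictions with budgets. These are modeled by matroids and knapsacks, respectively.

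For $k$ matroids alone, the greedy algorithm has ratio $k+1$ on monotone objectives (Fisher, Nemhauser and Wolsey 1978), and local search improves the additive term (Lee, Sviridenko and Vondrák 2010). The coefficient of $k$ was reduced only recently. Feldman and Ward (2026) obtained $0.819k+O(k^{2/3})$ for general objectives, and Singer and Thiery (2026) obtained $k/2+o(k)$ for monotone ones. For linear objectives, Hajiaghayi and Mittal (2026) achieved $(1/4+\epsilon)k$ and proved that $1/4$ is optimal.

A fixed number of knapsacks can be simulated by partition matroids (Gupta, Nagarajan and Ravi 2016), but the exponent of the running time then grows with $m$. For unbounded $m$, the ratio was improved successively by Mirzasoleiman, Badanidiyuru and Karbasi (2016), by Feldman, Harshaw and Karbasi (2020), and by Gu, Bian and Qian (2023). For monotone objectives and $m\le k$, Badanidiyuru et al. (2020) gave the ratio $k+1+\epsilon$. For linear objectives without matroids, Doron-Arad, Kulik and Manurangsi (2024) obtained $O(\sqrt m)$ in time exponential in $m$.

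We propose PLANT (Pooling and LeArning for kNapsacks and maTroids). It lowers the coefficient of $k$ to its optimal value and makes the coefficient of $m$ arbitrarily small. In particular, any $m=O(k)$ knapsacks leave the asymptotic ratio unchanged. At $m=k$, the ratio improves from about $2k$ to about $k/4$.

| Algorithm | Restriction | Approximation |
|---|---|---|
| FANTOM (Mirzasoleiman et al.) | none | $(1+\epsilon)(2k+(2+2/k)m)+O(1)$ |
| DensitySearchSGS (Feldman et al.) | none | $(1+\epsilon)(k+2m)+O(\sqrt m)$ |
| SPROUT (Gu et al.) | none | $(1+\epsilon)(k+m)+O(\sqrt m)$ |
| Feldman and Ward | $m=0$ | $0.819k+O(k^{2/3})$ |
| Singer and Thiery | $m=0$, monotone | $k/2+o(k)$ |
| Hajiaghayi and Mittal | $m=0$, linear | $(1/4+\epsilon)k+O_\epsilon(1)$ |
| **PLANT (this paper)** | none | $(1/4+\epsilon)\max\{k,\epsilon m\}+O_\epsilon(1)$ |

*Table 1: Comparison of approximation guarantees.*

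The improvement is asymptotic in $k+m$. The additive constant and the degree of the running time are large, so PLANT is not a practical replacement for SPROUT.

The closest work in technique is that of Hajiaghayi and Mittal. From it we take a penalized quadratic potential, the descent in which the AM–GM inequality produces $1/4$, the separation of weight scales, and the repeated correction of a fractional solution. They also use a graph of parallel elements and a denser random sample to handle general matroids. Partial enumeration is used as in SPROUT. Our main addition is a random pool of small groups that includes each element with probability $O_\epsilon(1/k)$. On this pool the objective dominates a linear function, the knapsacks hold with high probability, and the matroids can be replaced by a graph. We prove all the properties of the potential and the pool that we need.

## 2 Preliminaries

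Let $\mathcal N$ be a ground set of size $n$, and write $f(e|A)=f(A+e)-f(A)$. A function $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular if $f(e|A)\ge f(e|B)$ whenever $A\subseteq B$ and $e\notin B$.

**Definition 1 (Problem).** We are given such an $f$ by a value oracle, $k$ matroids by independence oracles, and modular costs $c_1,\dots,c_m\ge0$. The goal is to maximize $f(S)$ over the sets $S$ that are independent in every matroid and satisfy $c_i(S)\le1$ for all $i$.

We denote an optimal set by $S_{\rm OPT}$ and its value by $\mathrm{OPT}$, and assume $\mathrm{OPT}>0$. An algorithm has ratio $\alpha$ if its output is always feasible and has expected value at least $\mathrm{OPT}/\alpha$.

For a matroid with rank $r$ and span $\mathrm{sp}$, put $r(A|B)=r(A\cup B)-r(B)$. The *nullity* $\nu(A|B)=|A|-r(A|B)$ is nondecreasing in both arguments, and $\nu(A)=\nu(A|\emptyset)$. We call $A$ *independent over* $B$ if $\nu(A|B)=0$. A subscript $j$ refers to the $j$-th matroid. The matroid polytope consists of all $x\ge0$ with $x(A)\le r(A)$ for every $A$.

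We use three standard facts.

* **(F1)** Given $A$ and $B$, there is $D\subseteq A$ with $|D|=\nu(A|B)$ and $\nu(A'|B)\le|A'\cap D|$ for all $A'\subseteq A$. One takes the complement of a basis of $A$ over $B$. If $A$ is independent, then $|D|\le|B|$.
* **(F2)** If a random set $Z$ has marginals $z$, then $\mathbb Ef(Z)\ge\int_0^1f(\{e:z_e\ge t\})\,dt$ (Lovász 1983).
* **(F3)** Consider $T$ steps of projected gradient descent on a compact convex set of diameter at most $D$, with arbitrary vectors $g_t$ of norm at most $G$ and step size $D/(G\sqrt T)$. Then $\sum_tg_t\cdot(x_t-x^*)\le DG\sqrt T$ for every $x^*$ in the set (Zinkevich 2003).

Submodular minimization, and convex optimization over intersections of matroid polytopes and halfspaces, take polynomial time (Grötschel, Lovász and Schrijver 1988). We ignore exponentially small numerical errors.

## 3 PLANT Algorithm

PLANT offers each element at several possible weights and maintains a fractional solution $x$ on these offers. The subroutine PoolRound rounds $x$ and reports where the rounding was obstructed. This report is used to correct $x$.

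**Parameters.** Let $1/\epsilon\ge100$ be an integer, and set
$$L=\lceil\log_{1+\epsilon}(1/\epsilon)\rceil,\quad \kappa=(1+\epsilon)^{L/\epsilon},\quad \beta=\frac{(1+\epsilon)^2}{4(1-3\epsilon)},\quad \delta=\frac{\epsilon^3}{200\kappa^3}.$$
Let $s$ be the least integer with $(1-\epsilon)^s<\epsilon/(16\kappa^2)$, and set
$$q=\big\lceil\lceil\kappa/\epsilon\rceil^s/\delta\big\rceil,\quad \gamma=\delta^2(\delta/3)^{s+1},\quad \Lambda=\frac{5\kappa}{\epsilon\gamma},\quad \zeta=\frac{\epsilon}{2\Lambda q\kappa}.$$
Next choose a sufficiently large integer $\ell$, and put
$$p=q/\ell,\quad d=1+1/\epsilon,\quad \eta=1/(d\ell),\quad C=\lceil8/(\epsilon^2\eta)\rceil.$$
Finally choose $k_0$ sufficiently large. All these parameters depend only on $\epsilon$.

The notation $O(\cdot)$ hides absolute constants, and $O_\ell(\cdot)$ hides constants depending on $\epsilon$ and $\ell$. We write $o(1)$ for a quantity that tends to $0$, uniformly over instances, when first $k\to\infty$ and then $\ell\to\infty$. For example, $\Lambda qp$ and $O_\ell(k^{-1/20})$ are both $o(1)$.

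**Items and bands.** Fix a guess $V$ of $\mathrm{OPT}$ and a shift $a\in\{0,\dots,1/\epsilon-1\}$. The *levels* are the numbers $(\epsilon V/k)(1+\epsilon)^{-i}$, $i\ge0$, that are at least $\epsilon V/(2n)$. Delete level $i$ if $\lfloor i/L\rfloor\equiv a\pmod{1/\epsilon}$.

An *item* $v$ is an element whose costs are all at most $\eta$, together with a surviving level $w_v$. Items inherit their costs, and items of the same element are parallel copies in every matroid. We identify a set of items of distinct elements with that set of elements.

The maximal runs of surviving levels divide the item set $E$ into *bands* $E_1,E_2,\dots$, with top levels $\omega_1>\omega_2>\cdots$. Weights in $E_b$ lie in $[\omega_b/\kappa,\omega_b]$, and
$$\sum_{b'>b}\omega_{b'}\le2\epsilon w_v\qquad(v\in E_b).\tag{1}$$
Let $\mathcal P$ be the set of $x\in\mathbb R^E$ that lie in all matroid polytopes, satisfy all knapsack constraints, and obey $(1-5\epsilon)V\le w\cdot x\le2V$.

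> **Algorithm 1: PLANT**
>
> 1. Add free matroids until $k\ge\max\{\epsilon m,k_0\}$.
> 2. Record all feasible sets of size at most $C$. Let $f_1$ be the best value of a feasible set of size at most $1$.
> 3. For each $V=f_1(1+\epsilon)^i\in[f_1,nf_1]$ and each shift with $\mathcal P\ne\emptyset$, start from any $x\in\mathcal P$ and repeat $(k|E|)^2$ times:
>    * Call PoolRound$(x)$, which returns a feasible set and a vector $g$. Record the set.
>    * Replace $x$ by the projection of $x-g/(2Vk|E|)$ onto $\mathcal P$.
> 4. Return the best recorded set.

We now describe PoolRound. It discards the items with $x_v=0$ and the bands with $x(E_b)<k$. This reduces $w\cdot x$ by at most $k\sum_b\omega_b\le2\epsilon V$. For the remaining bands, put
$$n_b=x(E_b),\qquad X_b=\sum_{b'\le b}n_{b'},\qquad W_b=\sum_{v\in E_b}w_vx_v.$$
By (1),
$$\sum_b\omega_bX_b\le4\kappa V.\tag{2}$$

**The graphs.** Let $\rho=k^{-9/10}$. For each band $b$, work on $E_1\cup\dots\cup E_b$, and draw a set $R$ that contains each item $v$ independently with probability $\rho^{1/3}x_v$. Let $N_j(v)$ be the parallel class of $v$ in matroid $j$ after contracting $R$. If $v$ is a loop there, or its class has $x$-mass above $1+\epsilon$, put $N_j(v)=\emptyset$ instead.

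Also partition $E_b$ into parts of $x$-mass between $\epsilon k$ and $3\epsilon k$. For $v\in E_b$, let $N(v)$ be the union of its part and $E_b\cap\bigcup_jN_j(v)$. This relation is symmetric, and
$$\epsilon k\le x(N(v))\le(1+4\epsilon)k\le2k.\tag{3}$$
We write $N(P)=\bigcup_{v\in P}N(v)$.

**The pool.** The pool $B$ is a table with $\ell$ columns, each row of which is empty or holds $\ell$ items. For a $q$-subset $J\subseteq[\ell]$, let $B_J$ be the set of items in the columns $J$.

A set $Q$ is *untangled* over $A$ if the following holds in every matroid: either $Q$ is independent over $A$, or $Q-v$ is independent over $A$ for some $v\in Q\cap\mathrm{sp}(A)$. An $\ell$-set $Q$ is *good* for the current pool $B$ if:

* **(a)** $\sum_j\nu_j(Q|B)\le k^{1/20}$;
* **(b)** for a uniform $J$, an independently drawn uniform $q$-subset of $Q$ is untangled over $B_J$ with probability at least $1-\zeta$;
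* **(c)** $f(A)\ge w(A)$ for all $A\subseteq B\cup Q$.

Condition (a) ensures that no element occurs twice in the pool. Condition (c) is tested by submodular minimization.

**The potential.** In band $b$, put $\hat w_v=\kappa w_v/\omega_b\in[1,\kappa]$. For $y\in\mathbb R^{E_b}_{\ge0}$, define
$$\partial_v=\sqrt{\hat w_v}-y(N(v))-\epsilon k\,y_v/x_v,\qquad \Phi(y)=\sum_{v\in E_b}y_v\big(\sqrt{\hat w_v}+\partial_v\big).$$
Items are live or dead, and $y$ vanishes on dead items. A nonempty set $P$ of live items is *cheap* if setting $y$ to zero on $N(P)$ decreases $\Phi$ by at most $\beta\hat w(P)$.

> **Algorithm 2: PoolRound$(x)$**
>
> 1. Draw the graphs of all bands.
> 2. For $b=1,2,\dots$, append $T_b=\lceil\Lambda n_b/k\rceil$ rows to the initially empty pool. Row $i$ is generated as follows.
>    * For each $u\in E_b$, greedily find a maximal vector $\lambda_u\ge0$ on the good subsets of $N(u)$, subject to $\sum_{Q\ni v}\lambda_u(Q)\le x_v$ for all $v$. Let $U_{u,i}\subseteq N(u)$ be the set of items where this inequality is strict.
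>    * Draw $u$ with probability $x_u/n_b$, and then $Q$ with probability $\ell\lambda_u(Q)/(4k)$. Write $Q$ in the row in uniformly random order. With the remaining probability, leave the row empty.
> 3. Draw a uniform $q$-set $J\subseteq[\ell]$, and put $S=\emptyset$.
> 4. For $b=1,2,\dots$, declare $v\in E_b$ live if $N_j(v)\cap S=\emptyset$ for all $j$, and then put $y_v=\sqrt{\hat w_v}\,x_v/k$. For each row of the band, in order:
>    * While some live $v$ has $\partial_v>\epsilon$, increase $y_v$ by $x_v/k$.
>    * If the entries of the row in the columns $J$ contain a cheap set, choose one such set $P$. Call $P$ *valid* if it is independent over $S$ in every matroid. Add $P$ to $S$ and declare $N(P)$ dead.
> 5. Return the union of the valid sets, or $\emptyset$ if $B$ violates a knapsack. Also return
> $$g_v=\frac{w_v}{kT_b}\sum_{i=1}^{T_b}\sum_{u\in E_b}x_u\mathbf 1[v\in U_{u,i}]\qquad(v\in E_b),$$
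> with $g_v=0$ on discarded items.

The returned set is feasible, and $0\le g_v\le2w_v$ by (3). By maximality, $U_{u,i}$ contains no good set.

An increase in step 4 changes $\Phi$ by at least $(x_v/k)(2\epsilon-1/k-\epsilon)\ge0$. It also preserves the bound
$$y_v\le\sqrt{\hat w_v}\,x_v/(\epsilon k).\tag{4}$$
Hence each coordinate is increased at most $\kappa/\epsilon$ times.

### 3.1 Theoretical Analysis

Theorem 1 below gives the approximation guarantee. Lemma 1 replaces the optimum by a set of items $E^*$. Lemmas 2 and 3 show that the graphs predict almost all spanned items. Lemmas 4 and 5 show that $g$ is small on $E^*$. Lemmas 6 and 7 show that the rounding succeeds when $g\cdot x$ is small.

We first record some properties of the pool. Condition on the graphs and on all earlier rows. By (3), a fixed position in a row of band $b$ satisfies
$$\Pr[\text{the position holds }v]\le x_v/(2n_b)\qquad(v\in E_b).\tag{5}$$
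Since $T_b\le2\Lambda n_b/k$, each element occurs in the pool with probability at most $\psi:=\Lambda\ell/k$, and $w(B)=O_\ell(V/k)$ always holds. By (a), the pool $B^b$ at the end of band $b$ satisfies
$$|B^b|\le2\Lambda\ell X_b/k,\qquad \sum_j\nu_j(B^b)\le2\Lambda k^{-19/20}X_b.\tag{6}$$

**Lemma 1.** *Suppose that every feasible set of size at most $C$ has value below $4\,\mathrm{OPT}/k$. Order $S_{\rm OPT}$ arbitrarily, and let $\bar w(o)$ be the marginal value of $o$ with respect to its predecessors. For some guess $V\in[(1-\epsilon)\mathrm{OPT},\mathrm{OPT}]$ and some shift, there is a set $E^*$ of items of distinct elements of $S_{\rm OPT}$ such that $\mathbf 1_{E^*}\in\mathcal P$ and $w_o\le(1-\epsilon)\bar w(o)$ for all $o\in E^*$.*

*Proof.* Such a guess exists because $f_1\le\mathrm{OPT}\le nf_1$. Optimality gives $\bar w\ge0$, and submodularity gives $\bar w(A)\le f(A)$ for $A\subseteq S_{\rm OPT}$. Thus $\bar w(A)\le\lceil|A|/C\rceil\cdot4\,\mathrm{OPT}/k$.

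Fewer than $C$ optimal elements have $\bar w(o)>\epsilon V/k$, and at most $m/\eta$ have a cost above $\eta$. Their total weight, together with $f(\emptyset)$, is at most
$$\Big(\frac{m}{\eta C}+3\Big)\frac{4\,\mathrm{OPT}}k\le\epsilon\,\mathrm{OPT}.$$
Discard them. Also discard the elements with $\bar w(o)<\epsilon V/n$, losing at most $\epsilon\,\mathrm{OPT}$. Give each remaining element the largest level that is at most $(1-\epsilon)\bar w(o)$, losing at most $2\epsilon\,\mathrm{OPT}$. The best shift loses at most $\epsilon\,\mathrm{OPT}$ more. Hence $(1-5\epsilon)V\le w(E^*)\le\mathrm{OPT}\le2V$. ∎

For the next two lemmas, fix a band $b$, restrict to $E_1\cup\dots\cup E_b$, and write $X=X_b$. Let each item $u$ arrive according to an independent Poisson process of rate $x_u$, independently of the algorithm. Let $Y_t$ be the set of items that have arrived by time $t$.

The next proof is a low-degree Fourier argument of the kind used for sharp thresholds (Friedgut 1999).

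**Lemma 2.** *For every $j$, with probability taken over $R$ and $Y_\rho$,*
$$\sum_vx_v\Pr\big[v\in\mathrm{sp}_j(Y_\rho\setminus N_j(v))\big]=O(\rho^{7/6}X/\sqrt\epsilon).$$

*Proof.* We work in matroid $j$. Put $p_v(t)=\Pr[v\in\mathrm{sp}(Y_t)]$. Then
$$\sum_vx_vp_v(t)\le tX,\qquad\sum_vx_vp_v(t)^2\le2t^2X.\tag{7}$$
The first bound follows from $x(\mathrm{sp}(Y_t))\le|Y_t|$. For the second, take independent copies $Y,Y'$ of $Y_t$. By submodularity of the rank,
$$x(\mathrm{sp}(Y)\cap\mathrm{sp}(Y'))\le\nu(Y'|Y)\le\sum_{u\in Y'}\mathbf 1[u\in\mathrm{sp}(Y\cup(Y'-u))].$$
The expectation of the last sum is at most $\sum_utx_up_u(2t)\le2t^2X$.

Define
$$H(v)=\{u:\Pr[v\in\mathrm{sp}(Y_{2\rho}+u)]\ge\sqrt\rho\},\qquad F=\{v:N_j(v)=\emptyset\}.$$
If $v\in\mathrm{sp}(Y_\rho\setminus N_j(v))$, then one of the following three cases occurs.

*Case 1: $v\in F\cap\mathrm{sp}(Y_\rho)$.* If $c$ parallel classes have mass above $1+\epsilon$, then $(1+\epsilon)c\le x(F)\le|R|+c$. So $\mathbb E\,x(F)\le2\rho^{1/3}X/\epsilon$. By independence, Cauchy–Schwarz and (7), this case contributes at most $2\rho^{7/6}X/\sqrt\epsilon$.

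*Case 2: $v\in\mathrm{sp}(Y_\rho)$, and some $u\in Y_\rho\cap H(v)$ has $v\notin\mathrm{sp}(R+u)$.* The set $R$ stochastically contains a union of $\lfloor\rho^{-2/3}/2\rfloor$ independent copies of $Y_{2\rho}$. For $u\in H(v)$, therefore,
$$\Pr[v\notin\mathrm{sp}(R+u)]\le\exp\big(-\sqrt\rho\,\lfloor\rho^{-2/3}/2\rfloor\big)=O(\rho^2).$$
Items with $\rho\,x(H(v))\le1$ thus contribute $O(\rho^2X)$. Every other item has $p_v(3\rho)\ge\sqrt\rho/2$, so $p_v(\rho)\le2p_v(3\rho)^2/\sqrt\rho$. By (7), these items contribute $O(\rho^{3/2}X)$.

*Case 3: $v\in\mathrm{sp}(Y_\rho\setminus H(v))$.* Let $h_v(Y)=\mathbf 1[v\in\mathrm{sp}(Y\setminus H(v))]$ and $\pi_v(t)=\mathbb Eh_v(Y_t)$. By (7) and the mean value theorem, some $t\in[\rho,2\rho]$ satisfies $\sum_vx_v\pi_v'(t)\le2X$.

The influences $I_u=\mathbb E[h_v(Y_t+u)-h_v(Y_t-u)]$ lie in $[0,\sqrt\rho]$, by the definition of $H(v)$. Differentiation gives $\pi_v'(t)=\sum_ux_ue^{-tx_u}I_u$. In the orthonormal product basis for the law of $Y_t$, the squared degree-one coefficients of $h_v$ therefore sum to
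$$\sum_u(1-e^{-tx_u})e^{-tx_u}I_u^2\le t\sqrt\rho\,\pi_v'(t).$$

Put $\tau=\sqrt\rho$ and $\phi_v=\mathbb E[h_v(Y_t)\mid Y_\tau]$. The squared correlation of $\mathbf 1[u\in Y_t]$ and $\mathbf 1[u\in Y_\tau]$ is $(e^{tx_u}-1)/(e^{\tau x_u}-1)\le t/\tau$. Conditioning thus multiplies a squared coefficient of degree $i$ by at most $(t/\tau)^i$. By Parseval's identity,
$$\mathbb E\phi_v^2\le\pi_v(t)^2+t^2\pi_v'(t)+(t/\tau)^2\pi_v(t).$$
With (7), this gives $\sum_vx_v\mathbb E\phi_v^2\le6t^2X$. Since $\phi_v=0$ unless $v\in\mathrm{sp}(Y_\tau)$, Cauchy–Schwarz yields
$$\sum_vx_v\pi_v(\rho)\le\sum_vx_v\mathbb E\phi_v\le\sqrt{\tau X\cdot6t^2X}=O(\rho^{5/4}X).\qquad∎$$

**Lemma 3.** *Let $S$ be any random subset of $B^b_J$, and let $Z_j=\{v\in\mathrm{sp}_j(S):N_j(v)\cap S=\emptyset\}$. Then $\sum_j\mathbb E\,x(Z_j)=o(X)$.*

*Proof.* Fix $j$, write $B=B^b$, and let $K_1,\dots,K_\ell$ be its columns. For $v\in\mathrm{sp}(B)$, let $I(v)=\{c:v\notin\mathrm{sp}(B\setminus K_c)\}$. If $v\in Z_j$, then $I(v)\subseteq J$. Since $J$ is independent of $B$, the items with $|I(v)|\ge2$ contribute at most $p^2\,\mathbb E|B|$.

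Every other item of $Z_j$ belongs to one of the sets $Z^c=\{v\in Z_j:I(v)\subseteq\{c\}\}$. We claim that
$$r(Z^c\mid S\cap K_c)\le\ell\,\nu(B).\tag{8}$$
Indeed, let $A,A'\subseteq B$, and let $F\supseteq A$ be a flat with $r(F)\le|A|+z$. Then
$$r(F\cap\mathrm{sp}(A'))\le|A|+z+|A'|-r(A\cup A')\le|A\cap A'|+z+\nu(B).$$
Start with $\mathrm{sp}(S)$ and intersect successively with $\mathrm{sp}(B\setminus K_{c'})$ for $c'\ne c$. The resulting flat contains $Z^c$ and $S\cap K_c$, and has rank at most $|S\cap K_c|+(\ell-1)\nu(B)$. Since $r(S\cap K_c)\ge|S\cap K_c|-\nu(B)$, this proves (8).

Now add the Poisson arrivals that lie in $Z^c$ to $S\cap K_c$. The rank grows at a rate equal to the unspanned $x$-mass of $Z^c$, and this mass is nonincreasing. By (8), its expectation at time $\rho/2$ is at most $2\ell\nu(B)/\rho$.

An item $v\in Z^c$ that is spanned at that time satisfies
$$Y_{\rho/2}\cap N_j(v)\ne\emptyset\qquad\text{or}\qquad v\in\mathrm{sp}\big((K_c\cup Y_{\rho/2})\setminus N_j(v)\big).$$
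The first event has probability at most $\rho$, and $x(Z^c)\le|B|$.

For the second event, condition on the graphs. In a Poisson sample of intensity $x/n_{b'}$ on $E_{b'}$, the first arrival is $v$ with probability $(1-1/e)x_v/n_{b'}$. By (5), an entry of $K_c$ can be generated by thinning this first arrival, using a fresh sample for each row. As $2\Lambda/k\le\rho/2$, the set $K_c\cup Y_{\rho/2}$ is stochastically contained in $Y_\rho$. So Lemma 2 applies.

Summing over $c$ and $j$ and using (6), we obtain
$$\sum_j\mathbb E\,x(Z_j)\le2\Lambda qpX+O_\ell\big(k^{-19/20}/\rho+\rho+k\rho^{7/6}\big)X=o(X).\qquad∎$$

The next lemma says that $B_J$ rarely concentrates many dependencies of one matroid in a prescribed set of optimal items.

**Lemma 4.** *Fix the graphs, a band $b$ and a $q$-set $J$. Let $\mathcal A$ be a fixed indexed family of subsets of $E^*$, each of size at most $k$, with weights $\mu_A\in[0,1]$. Suppose that $\sum_{A\ni v}\mu_A\le2k$ for every $v$, and let $\Xi\ge\max\{X_b,\sum_A\mu_A\}$. Then*
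$$\mathbb E\sum_j\sum_A\mu_A\,\nu_j(A|B_J^b)^2=o(k^2\Xi).$$

*Proof.* Fix $j$, and write $B=B^b$ and $\nu_A=\nu(A|B_J)$. Applying (F1) to $E^*$ gives
$$\sum_A\mu_A\nu_A\le2kp|B|.\tag{9}$$
Call $A$ *heavy* if $\nu_A>3pk$. By (9), the heavy sets have total weight at most $|B|$.

Order $B$ by rows, and within each row by a fixed order of $E$. Consider a fixed subfamily $\mathcal V$ with union $\bar A$. Flag $u\in B$ if it is spanned by $\bar A$ together with its predecessors, but not by its predecessors alone. Each flag lowers the rank of $\bar A$ over the current prefix, so there are at most $k|\mathcal V|$ flags. Let $\xi(\mathcal V)$ count the flags in $B_J$. Since $\bar A$ is independent,
$$\nu(\bar A|B_J)\le\nu(B_J|\bar A)\le\xi(\mathcal V)+\nu(B).\tag{10}$$

The flags of a row are determined before the row is shuffled. If there are $z$ of them, the number $\xi$ that land in $J$ lies in $[0,q]$ and has conditional mean $pz$. So the conditional mean of $e^{(\xi-2pz)/q}$ is at most $1$. Multiplying over the rows gives
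$$\mathbb E\exp\big((\xi(\mathcal V)-3pk|\mathcal V|)/q\big)\le e^{-k|\mathcal V|/\ell}.\tag{11}$$

Let $\theta=k^{-3/2}$. Independently of the pool, form $\mathcal A'$ by keeping each $A$ independently with probability $\theta\mu_A$. Put $M=\max_{\mathcal V\subseteq\mathcal A'}(\xi(\mathcal V)-3pk|\mathcal V|)$. Summing (11) gives $\mathbb E[e^{M/q}\mid\mathcal A']\le(1+e^{-k/\ell})^{|\mathcal A'|}$. By Jensen's inequality, $\mathbb EM\le q\theta\,\Xi e^{-k/\ell}$.

Now let $\mathcal V$ consist of the heavy members of $\mathcal A'$. By (F1) applied to $\bar A$, and by (10),
$$\sum_{A\in\mathcal V}(\nu_A-3pk)\le M+\nu(B)+\sum_{A\ne A'\in\mathcal V}|A\cap A'|.$$
Given the pool, the last sum has expectation at most $2\theta^2k^2|B|$. Take expectations, divide by $\theta$, and sum over $j$. By (6),
$$\mathbb E\sum_j\sum_A\mu_A(\nu_A-3pk)_+\le kq\,\Xi e^{-k/\ell}+O_\ell(k^{11/20}+k^{1/2})X_b=o(k\Xi).$$
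Finally, $\nu_A^2\le3pk\,\nu_A+k(\nu_A-3pk)_+$. By (9) and (6), the first term contributes at most $12\Lambda qp\,k^2X_b=o(k^2\Xi)$ in total. ∎

**Lemma 5.** *In the setting of Lemma 1, $\mathbb E\,g(E^*)=o(V)$ for every $x\in\mathcal P$.*

*Proof.* We first mark the items of $E^*$ that could violate (c) or (a), and then treat (b).

*Condition (c).* Let $B$ be the final pool, and let $S'$ be the set of optimal elements that do not occur in it. For $A\subseteq S'$, define
$$f_B(A)=\min_{B'\subseteq B}\big(f(A\cup B')+w(B\setminus B')\big).$$
This function is submodular, being a partial minimum of a submodular function. By (c), $w(B)\le f_B(\emptyset)\le f(\emptyset)+w(B)$.

Let $z(o)$ and $z'(o)$ be the marginals of $o\in S'$ with respect to its predecessors in $S'$, under $f_B$ and $f$ respectively. Submodularity gives $z(o)\le z'(o)$ and $\bar w(o)\le z'(o)$. By telescoping,
$$\sum_{o\in S'}(z'(o)-z(o))\le\mathrm{OPT}-f_B(S')+w(B).$$
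Let $B'$ attain $f_B(S')$. The set $S'\cup B'$ differs from $S_{\rm OPT}$ at any given element with probability at most $\psi$. By (F2) and non-negativity, $\mathbb Ef_B(S')\ge(1-2\psi)\mathrm{OPT}$. The displayed sum therefore has expectation $O_\ell(V/k)$.

Mark $o\in E^*$ if $o\notin S'$ or $z(o)<w_o$. In the latter case $z'(o)-z(o)\ge\epsilon w_o$, so the marked items have expected weight $O_\ell(V/k)$. Every set $A$ of unmarked items satisfies $f_B(A)\ge w(B)+w(A)$. Hence sets of unmarked items satisfy (c) for every prefix of the pool.

*Condition (a).* For band $b$, apply (F1) to $E^*$ and $B^b$ in each matroid, obtaining sets $D_j$. Mark the items of $E^*\cap E_b$ that lie in more than $k^{1/20}/\ell$ of these sets. By (6) there are $O_\ell(k^{-1/20}X_b)$ such items, so by (2) their weight over all bands is $o(V)$. Any $\ell$ unmarked items of the band satisfy (a) throughout that band.

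Since $g_v\le2w_v$, all marked items together contribute $o(V)$ to $\mathbb E\,g(E^*)$.

*Condition (b).* Let $T$ be a set with $|T|\ge q$, and let $\nu=\nu_j(T|B_J)$. We claim that a uniform $q$-subset $Q\subseteq T$ fails the definition of untangled in matroid $j$ with probability at most $\nu^2q^2/|T|^2$.

Take $D$ from (F1). A failing $Q$ contains some $v\in D$. If $v\in\mathrm{sp}_j(B_J)$, then $Q-v$ is dependent over $B_J$, so it also meets $D$. Otherwise $Q-v$ is dependent over $B_J+v$, and $\nu_j(T-v|B_J+v)=\nu$. Then (F1) gives a set of size $\nu$, determined by $v$, that $Q-v$ must meet. Thus $Q$ contains one of at most $\nu^2$ fixed pairs, which proves the claim.

Fix the graphs and a band $b$. For each $u\in E_b$, split $E^*\cap N(u)$ into as few sets $A$ of size at most $k$ as possible, and give each the weight $\mu_A=x_u$. By (3), Lemma 4 applies with $\Xi=X_b+2|E^*\cap E_b|$. Put $\Psi_A=\sum_j\mathbb E_J\,\nu_j(A|B^b_J)^2$.

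Let $T$ be the set of unmarked items in $A\cap U_{u,i}$. It contains no good set, so all its $\ell$-subsets violate (b). If $|T|\ge\ell$, averaging over these subsets gives $\zeta<q^2\Psi_A/|T|^2$. In every case, $|T|\le\ell+q\sqrt{\Psi_A/\zeta}$.

By Cauchy–Schwarz and Lemma 4, the unmarked items of band $b$ contribute at most
$$\frac{\omega_b}{k}\,\mathbb E\sum_A\mu_A\Big(\ell+q\sqrt{\Psi_A/\zeta}\Big)=o(\omega_b\Xi).$$
By (2) and $w(E^*)\le2V$, the sum over all bands is $o(V)$. ∎

The next lemma adapts the descent of Hajiaghayi and Mittal. The square roots in $\Phi$ allow one inequality to handle all weights in a band.

**Lemma 6.** *Consider row $i$ of band $b$, and condition on the graphs, on $J$, and on all earlier rows. Put $d_i=\sum_ux_u\,x(U_{u,i})/(kn_b)$. If $\Phi(y)>\epsilon n_b/k$ after the increases in step 4, then a cheap set is chosen from this row with probability at least $\gamma-d_i$.*

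*Proof.* Let $\alpha_u$ be the probability of choosing a cheap set, given that $u$ is drawn. Define
$$F_0=\{u:\alpha_u>\delta\ \text{ or }\ x(U_{u,i})>\delta k\},\qquad F_{l+1}=F_l\cup\{u:x(N(u)\cap F_l)>\delta k\}.$$
If the lemma fails, then $x(F_0)<\gamma n_b/\delta$. By (3) and symmetry, $x(F_{l+1})\le(3/\delta)x(F_l)$. Hence $x(F_{s+1})\le\delta n_b$. We derive a contradiction.

*Selection.* Suppose that $u\notin F_{l+1}$, and that $A\subseteq N(u)$ consists of live items and has $x(A)\ge10\delta k$. Then $A'=A\setminus(F_l\cup U_{u,i})$ has mass at least $8\delta k$. Given $u$, the expected number of items of $A'$ in the columns $J$ of the row is $q\,x(A')/(4k)\ge2\delta q$. Outcomes containing a cheap set contribute at most $\delta q$ to this expectation. So $A\setminus F_l$ contains a set of at least $\delta q$ items that has no cheap subset.

*Start.* By (4) and $\Phi\le2\sum_v\sqrt{\hat w_v}\,y_v$, the set $A_0$ of live items has mass at least $\epsilon^2n_b/(2\kappa)$. By (3),
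$$\sum_ux_u\,x(N(u)\cap A_0)\ge\frac{\epsilon^3kn_b}{2\kappa}>12\delta kn_b.$$
The items of $F_{s+1}$ contribute at most $2\delta kn_b$. So some $u\notin F_{s+1}$ has $x(N(u)\cap A_0)\ge10\delta k$. Selection gives a live singleton $P_0$ that is not cheap and avoids $F_s$.

*Descent.* Let $P$ be a nonempty live set that is not cheap. Put
$$Z=N(P),\qquad t=t(P)=y(Z)/\hat w(P),\qquad e_v=y(N(v)\setminus Z).$$
Setting $y$ to zero on $Z$ decreases $\Phi$ by exactly $\sum_{v\in Z}y_v(\sqrt{\hat w_v}+\partial_v-e_v)$. Since $\partial_v\le\epsilon$ for live items,
$$\beta\hat w(P)<\sum_{v\in Z}y_v\big((1+\epsilon)\sqrt{\hat w_v}-e_v\big).\tag{12}$$
Together with (3) and (4), this gives
$$1/(8\kappa)\le t(P)\le2\kappa/\epsilon.\tag{13}$$

By the AM–GM inequality and the choice of $\beta$,
$$(1+\epsilon)\sqrt{\hat w_v}\le\beta/t+(1-3\epsilon)\,t\hat w_v.$$
Substituting in (12) gives $\sum_{v\in Z}y_v\big((1-3\epsilon)t\hat w_v-e_v\big)>0$.

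Let $A$ be the set of live $v\in Z$ with $e_v\le(1-2\epsilon)t\hat w_v$. The last inequality implies $\kappa\,y(A)\ge\epsilon\,y(Z\setminus A)$, so $y(A)\ge\epsilon\,y(Z)/(2\kappa)$. By (13) and (4), $x(A)\ge\epsilon^2k|P|/(16\kappa^3)$. Hence some $u\in P$ has $x(A\cap N(u))\ge10\delta k$.

Suppose now that $P=P_l$ has size $\lceil\kappa/\epsilon\rceil^l$ and avoids $F_{s-l}$, where $l<s$. By selection and the choice of $q$, there is a set $P_{l+1}\subseteq A\setminus F_{s-l-1}$ of size $\lceil\kappa/\epsilon\rceil^{l+1}$ that is not cheap. Since $\hat w(P_l)\le\epsilon\hat w(P_{l+1})$,
$$t(P_{l+1})\le\frac{y(Z)+\sum_{v\in P_{l+1}}e_v}{\hat w(P_{l+1})}\le(1-\epsilon)\,t(P_l).$$
After $s$ steps, this contradicts (13). ∎

**Lemma 7.** *Suppose that $m\le k^{1/\epsilon}$. For every $x\in\mathcal P$, the set returned by PoolRound has expected value at least*
$$(4-O(\epsilon)-o(1))\frac Vk-\frac{4\kappa}{\gamma k}\,\mathbb E[g\cdot x].$$

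*Proof.* By (c), it suffices to bound the expected weight of the returned set.

*Weight of $S$.* Call band $b$ *finished* once the following holds just before some row is examined: $\Phi\le\epsilon n_b/k$, or the sets chosen in the band have total $\hat w$-weight at least $4\kappa n_b/k$. At most $5\kappa n_b/k\le\epsilon\gamma T_b$ sets are chosen while the band is unfinished. Summing Lemma 6 over the rows gives
$$\Pr[b\text{ never finishes}]\le\epsilon+\frac1{\gamma T_b}\sum_i\mathbb Ed_i.$$
By the definition of $g$, it follows that
$$\sum_bW_b\Pr[b\text{ never finishes}]\le2\epsilon V+(\kappa/\gamma)\,\mathbb E[g\cdot x].\tag{14}$$

Let $S^{<b}$ be the set chosen before band $b$. The initially dead items have $x$-mass at most $2k|S^{<b}|$. Using (3) and $\sqrt{\hat w_u\hat w_v}\le(\hat w_u+\hat w_v)/2$, the initial potential is at least $(1-5\epsilon)\sum_{v\text{ live}}\hat w_vx_v/k$.

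Only chosen sets decrease $\Phi$, and each decreases it by at most $\beta\hat w(P)$. As $\beta\ge1/4$, a band that finishes in either way contributes $w$-weight at least
$$\frac{(1-6\epsilon)W_b}{\beta k}-8\omega_b|S^{<b}|.$$
By (1), $\sum_b\omega_b|S^{<b}|\le2\epsilon\,w(S)$. Also $\sum_bW_b\ge(1-7\epsilon)V$. With (14), we obtain
$$\mathbb E\,w(S)\ge(4-O(\epsilon))\frac Vk-\frac{4\kappa}{\gamma k}\,\mathbb E[g\cdot x].$$

*Invalid sets.* Consider a row of band $b$. Let $Q$ be its entries in the columns $J$, and let $B$ and $S\subseteq B_J$ be the pool and the chosen set before this row. Suppose that $Q$ is untangled over $B_J$, and that no item of $P\subseteq Q$ is spanned by $S$ in any matroid. Then $P$ is valid. Indeed, in each matroid we can first add the exceptional item of $\mathrm{sp}(B_J)$, if $P$ contains it, and the remaining items are independent over $B_J$.

An invalid choice therefore requires that $Q$ is not untangled, or that $Q$ meets one of the sets $Z_j$ of Lemma 3. The first event has probability at most $\zeta$, by (b). The second has probability $o(X_b/n_b)$, by (5) and Lemma 3. By (2), the expected weight of the invalid sets is at most
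$$\sum_bT_b\,q\omega_b\big(\zeta+o(X_b/n_b)\big)\le(2\epsilon+o(1))V/k.$$

*Knapsacks.* Fix a knapsack with cost $c$. Each row costs at most $\ell\eta=1/d$. By (5) and $c\cdot x\le1$, the conditional expected costs of all rows sum to at most $\psi$. For a row of cost $\xi$, convexity bounds the conditional mean of $\psi^{-d\xi}$ by $\exp(d\,\mathbb E[\xi\mid\text{past}]/\psi)$. Hence $\mathbb E\,\psi^{-d\,c(B)}\le e^d$, and $\Pr[c(B)>1]\le(e\psi)^d$.

Some knapsack is thus violated with probability at most $m(e\psi)^d=O_\ell(1/k)$. Since $w(B)=O_\ell(V/k)$ always holds, this loses $o(V/k)$ in expectation. ∎

**Theorem 1.** *For every $\epsilon>0$ there are constants $k_0$ and $\eta>0$ such that PLANT, run with a suitable accuracy parameter, achieves the approximation ratio*
$$\Big(\frac14+\epsilon\Big)\max\{k,\ \epsilon m,\ k_0\}$$
*for the problem in Definition 1. It uses $(n+k+m)^{O_\epsilon(1)}$ oracle calls and arithmetic operations. If all costs are at most $\eta$, then $\epsilon m$ can be replaced by $m^\epsilon$.*

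*Proof.* Let $k$ denote the number of matroids after step 1. Then $m\le k/\epsilon\le k^{1/\epsilon}$. If step 2 records a set of value at least $4\,\mathrm{OPT}/k$, we are done. Otherwise consider the guess and the shift given by Lemma 1.

The polytope $\mathcal P$ has diameter at most $\sqrt{|E|}$, and $\|g\|\le2V\sqrt{|E|}$. Apply (F3) with $x^*=\mathbf 1_{E^*}$ and $T=(k|E|)^2$. Applying Lemma 5 conditionally on each iterate gives
$$\frac1T\sum_t\mathbb E[g_t\cdot x_t]\le\frac1T\sum_t\mathbb E\,g_t(E^*)+\frac{2V}k=o(V).$$

By Lemma 7, the sets returned in these iterations have average expected value at least $(4-O(\epsilon)-o(1))V/k$. The best recorded set is at least as good. Choose $\ell$, and then $k_0$, so that the $o(1)$ term is at most $\epsilon$. The output then has expected value at least $(4-O(\epsilon))\mathrm{OPT}/k$, and rescaling $\epsilon$ gives the stated ratio.

The inequality $m\le k/\epsilon$ was needed only in Lemma 1, to discard the elements with a cost above $\eta$. If there are none, it suffices to add free matroids until $k\ge\max\{m^\epsilon,k_0\}$, which is all that Lemma 7 requires.

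Finally, there are $O_\epsilon(n\log(2n))$ items, and polynomially many guesses, iterations and rows. The algorithm enumerates only sets of size at most $\max\{C,\ell\}$, and every test and projection takes polynomial time. ∎

Both terms of the ratio are limited by known lower bounds.

* **The term in $k$.** For every $\epsilon>0$ and all sufficiently large $k$, no randomized algorithm with polynomially many independence queries achieves the ratio $k/(4+\epsilon)$. This holds even for $f(S)=|S|$ and $m=0$ (Hajiaghayi and Mittal 2026, Theorem 1.7). So $1/4$ is optimal.
* **The term in $m$.** The independent sets of a graph on $m$ vertices are exactly the binary solutions of the $m$ constraints $x_v+\frac1m\sum_{u\sim v}x_u\le1$ (see Chekuri and Khanna 2004). Maximum independent set is NP-hard to approximate within $m^{1-c}$ for every $c>0$ (Zuckerman 2007). So for general costs, $\epsilon m$ cannot be replaced by $m^{1-c}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

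## 4 Conclusion

PLANT improves the polynomial-time ratio for submodular maximization under $k$ matroids and $m$ knapsacks from about $k+m$ to $(1/4+\epsilon)\max\{k,\epsilon m\}+O_\epsilon(1)$. This determines the optimal leading constant whenever $m=O(k)$. We leave open whether a single polynomial-time algorithm can achieve $O(k)+o(m)$, and whether the present guarantee is attainable in nearly quadratic time.
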